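\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{A logarithmic bound on the number of switchings for fully actuated monomolecular networks and Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
External signals can steer a stochastic reaction network to a whole set of distributions, which in general can only be approximated. We study this set for monomolecular networks in which every reaction has its own signal and can be switched off. The final distribution is then determined by a transition matrix $P$. We prove that, on any reaction graph, every reachable $P$ is reached exactly by at most $C(1+\log(\prod_a P_{aa}/\det P))$ pulses, each activating a single reaction. The constant $C$ is very large, but it is computable and depends only on the number of species. Consequently, the reachable matrices whose determinant is at least a given positive number form a computable semialgebraic set, and so do the corresponding moments. For time-inhomogeneous Markov chains, the result extends to any number of states a type of bound known for three states, and it places the embedding problem in PSPACE when the number of states is fixed. For the distribution of a single species we obtain a bound that does not depend on $P$, and hence the exact reachable set of its mean and variance. An example shows that finitely many switchings may not suffice when reactions share their signals.
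\end{abstract}

\section{Introduction}

When the rates of a biochemical network respond to an external signal, the experimenter chooses among many possible distributions of the molecule counts. Parise, Valcher and Lygeros \cite{pvl} asked which moments can be obtained in this way, and formulated the question as a reachability problem. If only reactions of order zero are controlled and the moment equations are linear, their method converges to the reachable set, which is convex and is attained by bang-bang signals. Once reactions of order one are controlled, the equations become bilinear. The approach of \cite{pvl} is then to fix the number and the timing of the switchings in advance and to bound the resulting set from outside by hyperplanes. This leaves open the following question:
\begin{center}
\textit{``How many switchings are needed to reproduce exactly the effect of an arbitrary signal?''}
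\end{center}
A bound on this number replaces a search over functions by a search over finitely many durations, with no loss and no convexity assumption. For general switched linear systems no such bound exists, even on a bounded horizon, because of Fuller's chattering phenomenon \cite{zelikin,margaliot}.

We prove a bound for \emph{monomolecular} networks, which consist of reactions $\emptyset\to Z_b$, $Z_a\to Z_b$ and $Z_a\to\emptyset$. We assume that the network is \emph{fully actuated}: every reaction has its own non-negative signal, which may vanish. The effect of a signal is encoded in a transition matrix $P$, and we set
\begin{equation}\label{eq:rho}
\rho(P):=\frac{\prod_a P_{aa}}{\det P}.
\end{equation}
For reachable matrices one has $1\le\rho(P)\le 1/\det P$, where the first inequality is due to Goodman \cite{goodman}. A \emph{pulse} activates one reaction for some time. For fully actuated monomolecular networks we show the following.
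\begin{enumerate}
\item Every reachable $P$ is reached by at most $C(1+\log\rho(P))$ pulses, where $C$ depends only on the number of species. Moreover, any longer sequence of pulses can be reduced to this length by deleting pulses and changing the durations of the others (Theorem~\ref{thm:main}).
\item The reachable matrices with $\det P$ bounded from below, and their moments, are described by finitely many polynomial inequalities that can be computed (Corollary~\ref{cor:exact}).
\item For the mean and variance of one species, no bound on $\det P$ is needed (Theorem~\ref{thm:single}).
\end{enumerate}
The switching instants are free in all these statements. The constant $C$ comes from Ramsey's theorem and is far too large for numerical use. Catalytic reactions, such as the translation step in the case study of \cite{pvl}, are not covered.

The proof is based on the second variation with respect to the pulse durations. If a long sequence of weak pulses cannot be shortened, this quadratic form is semidefinite along a long stretch, and so defines a family of Euclidean vectors. We extract from this family many vectors that are almost orthogonal. On the other hand, each reaction acts through a matrix of rank one, and an identity between such matrices forces a small perturbation of the normalized Gram matrix to have bounded rank. The two facts are incompatible.

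\subsubsection*{Comparison with the literature}
For networks of conversions, our question is the quantitative form of the bang-bang problem for stochastic matrices. In that setting the reachable matrices of the complete graph are called embeddable, and pulses are called Poisson matrices. Johansen \cite{johansen} proved that interior points of the embeddable set are finite products of Poisson matrices. For three states, Johansen and Ramsey \cite{jr} showed that six factors suffice if $\det P\ge 1/2$, which gives $O(1+\log(1/\det P))$ factors in general. Frydman \cite{frydman} found a $3\times 3$ matrix that needs seven factors, and Robert \cite{robert} recently proved that seven always suffice. Birth and death chains are covered by the theory of total positivity \cite{loewner,fs}. We are not aware of a published bound for general chains with four or more states. Our bound holds in every dimension and on every graph, and it includes boundary points. The semialgebraic description and the complexity estimate rely on its uniformity, and do not follow from the mere finiteness of each factorization. For three states our bound is weaker than that of \cite{robert}, and we do not settle whether the dependence on $\rho$ can be removed in general.

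Bang-bang theorems with bounds on the number of switchings go back to Sussmann \cite{sussmann}. The idea of limiting the number of switchings through the index of the second variation is due to Agrachev and Gamkrelidze \cite{ag}, and we use an open mapping theorem from \cite{as}. Lemma~\ref{lem:split} is a finite relative of the construction of dominated splittings from gaps between singular values \cite{bg}.

\subsubsection*{Outline}
Section~\ref{sec:tools} collects two general tools. Section~\ref{sec:bound} proves the bound for products of elementary matrices. Section~\ref{sec:networks} transfers it to reaction networks, and Section~\ref{sec:reach} derives the consequences for reachable sets. Section~\ref{sec:shared} treats a network with shared signals.

\subsubsection*{Notation}
Throughout, $n\ge2$ is the size of the matrices and $d:=n^2$. The canonical basis vectors are $e_a$ in $\R^n$ and $\delta_k$ in $\R^m$. We write $E_{ab}:=e_ae_b^\top$, $[Y,Y']:=YY'-Y'Y$ and $\sgn 0:=0$. An \emph{edge} is a pair $r=(a,b)$ with $a\ne b$, and $b$ is its \emph{head}. A set is \emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial inequalities. We use Ramsey's theorem \cite{ramsey} in its finite form: if the pairs, or the triples, of a sufficiently large set are coloured with a given number of colours, then on some subset of any prescribed size the colour is constant. The required size is computable.

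\section{Reachability tools}\label{sec:tools}

\subsection{Words and their endpoint maps}

For an edge $r$ let $X_r(t):=I+tE_r=\exp(tE_r)$. A \emph{word} is a sequence of edges $w=(r_1,\dots,r_m)$, and we set
\[
X_w(t):=X_{r_1}(t_1)\cdots X_{r_m}(t_m),\qquad t\in\R^m_{\ge0}.
\]
We call $\sum_kt_k$ the \emph{mass} of $t$. A \emph{subword} is obtained by deleting letters, and a \emph{segment} is a subword of consecutive letters.

\begin{definition}[Round]
Let $G$ be a non-empty set of edges. A $G$-round is a word whose set of letters is exactly $G$. Letters may be repeated.
\end{definition}

For $a\neq b$, write $a\leadsto b$ if $G$ contains a directed path from $a$ to $b$. Let $\g$ be the span of the matrices $E_{ab}$ with $a\leadsto b$ and of the matrices $E_{aa}-E_{bb}$ with $a\leadsto b\leadsto a$. This is a Lie algebra that contains $E_r$ for all $r\in G$. It is therefore invariant under conjugation by the matrices $X_r(t)$, $r\in G$, $t\in\R$.

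Fix a word $w$ with letters in $G$ and a vector $t$ with positive entries. Define
\[
g_0:=I,\qquad g_k:=g_{k-1}X_{r_k}(t_k),\qquad h_k:=g_kE_{r_k}g_k^{-1}=g_{k-1}E_{r_k}g_{k-1}^{-1}\in\g .
\]
Then $X_w(t+\xi)X_w(t)^{-1}=\exp(\xi_1h_1)\cdots\exp(\xi_mh_m)$. By the Baker--Campbell--Hausdorff formula, for small $\xi$ the logarithm of this product belongs to $\g$ and equals
\begin{equation}\label{eq:Phi}
\Phi(\xi)=H\xi+\frac12\sum_{k<l}\xi_k\xi_l[h_k,h_l]+O(\|\xi\|^3),\qquad H\xi:=\sum_k\xi_kh_k .
\end{equation}
We shall apply to $\Phi$ the following known result.

\begin{lemma}[Second order openness {\cite[Theorem 20.3]{as}}]\label{lem:open}
Let $\Phi$ be a smooth map from a neighbourhood of $0\in\R^m$ to a finite-dimensional vector space, with $\Phi(0)=0$. Suppose that, for every non-zero linear functional $\lambda$ vanishing on the image of $D\Phi(0)$, the form $\lambda(D^2\Phi(0)(\xi,\xi))$ is negative definite on a subspace of $\ker D\Phi(0)$ whose dimension is at least the codimension of that image. Then $\Phi$ is \emph{open at $0$}, that is, the image of every neighbourhood of $0$ is a neighbourhood of $0$.
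\end{lemma}

\subsection{Splitting an additive family of quadratic forms}

The next lemma says that, along suitable indices, the directions of a vector space split into those in which the increments grow quickly and those in which they decay quickly.

\begin{lemma}[Splitting]\label{lem:split}
Given $R\ge2$ and a rational $\eta\in(0,1)$, there is a computable integer $L=L(d,R,\eta)$ with the following property. Let $\Gamma_{ij}$, $0\le i<j\le L$, be positive semidefinite quadratic forms on a real space $V$ of dimension at most $d$, with $\Gamma_{ik}=\Gamma_{ij}+\Gamma_{jk}$. Then one can select $R+1$ indices, renumbered $0,\dots,R$ in increasing order, and a decomposition $V=V^+\oplus V^-$ such that, for $0<j<R$,
\begin{equation}\label{eq:split}
\Gamma_{0j}\le\eta\,\Gamma_{j,j+1}\ \text{ on }V^+,\qquad \Gamma_{jR}\le\eta\,\Gamma_{j-1,j}\ \text{ on }V^- .
\end{equation}
\end{lemma}

\begin{proof}
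Fix a rational $\beta$ with $0<\beta\le\min\{\eta,1/4\}$ and $\eta(\beta^{-1/2}-2)^2\ge18$. By Ramsey's theorem we can pass to a large set of indices on which all the forms have the same rank. Each of them is dominated by the form of the first and last index, so they have the same kernel. We work on a complement of this kernel, and add the kernel to $V^+$ at the end. Thus we may assume that all the forms are positive definite.

For a triple $i<j<k$, consider the eigenvalues of $\Gamma_{jk}$ relative to $\Gamma_{ij}$. Call an eigenvalue \emph{small} if it is less than $\beta$, and \emph{large} if it exceeds $1/\beta$. By Ramsey's theorem we can pass to indices $0,\dots,L'$, with $L'\ge R$ as large as we wish, on which the numbers of small and of large eigenvalues do not depend on the triple. Let $s$ be the number of eigenvalues that are not large.

We first show that these $s$ eigenvalues are small. For $0<i<j$, let $\Delta(i,j)$ be the maximum of $\det(\Gamma_{0i}|_U)/\det(\Gamma_{0j}|_U)$ over the subspaces $U$ of dimension $s$. By interlacing, $\Delta(i,j)=\prod(1+\lambda)^{-1}$, where $\lambda$ runs over the $s$ smallest eigenvalues of the triple $(0,i,j)$. If one of them were not small, we would get
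\[
(1+1/\beta)^{-d}\le\Delta(1,L')\le\prod_{i=1}^{L'-1}\Delta(i,i+1)\le(1+\beta)^{1-L'},
\]
which is false for large $L'$.

Next we claim that, for $i<j<k<l$ and $x\in V$,
\begin{equation}\label{eq:prop}
\Gamma_{ij}(x)\le\Gamma_{jk}(x)\quad\Longrightarrow\quad\Gamma_{ik}(x)\le\eta\,\Gamma_{kl}(x).
\end{equation}
Write $|\cdot|_{ij}:=\Gamma_{ij}(\cdot)^{1/2}$ and normalize $|x|_{jk}=1$. Let $U$ be the span of the eigenvectors of $(i,j,l)$ with small eigenvalues. Then $\dim U=s$ and $|y|_{jl}\le|y|_{ij}/2$ for $y\in U$, so $x\notin U$. For $z=x+y$ with $y\in U$, the triangle inequality gives
\[
|y|_{ij}\le|z|_{ik}+1,\qquad 1\le|z|_{ik}+|y|_{ij}/2 .
\]
Hence $1\le3|z|_{ik}$ and $|y|_{ij}\le4|z|_{ik}$, and therefore
\[
|z|_{kl}\le|x|_{kl}+|y|_{ij}/2\le(3|x|_{kl}+2)\,|z|_{ik}.
\]
By homogeneity and continuity, the resulting bound on $|z|_{kl}$ holds on $U\oplus\R x$. This space has dimension $s+1$, so it contains a non-zero combination of eigenvectors of $(i,k,l)$ with large eigenvalues. Thus $3|x|_{kl}+2>\beta^{-1/2}$, and $\eta\Gamma_{kl}(x)\ge2\ge\Gamma_{ik}(x)$. This proves \eqref{eq:prop}. Reversing the order of the indices exchanges small and large eigenvalues, so \eqref{eq:prop} also holds for the reversed order.

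Let $V^+$ be spanned by the eigenvectors of $(0,1,2)$ with large eigenvalues, and $V^-$ by those of $(R-2,R-1,R)$ with small eigenvalues. The first inequality in \eqref{eq:split} holds for $j=1$, and then for all $j$ by \eqref{eq:prop}. The second follows in the same way, starting from $j=R-1$. The two dimensions add up to $\dim V$. Finally, on $V^+\cap V^-$ we have $\Gamma_{01}\le\eta\Gamma_{1R}\le\eta^2\Gamma_{01}$, so this intersection is trivial.
\end{proof}

\section{Bounding the number of factors}\label{sec:bound}

\subsection{Multipliers and uniform windows}

Let $w$ be a concatenation of $G$-rounds and let $t$ have positive entries. We call $M\in\R^{n\times n}$ a \emph{multiplier} if $\tr(Mh_k)=0$ for all $k$. A multiplier is \emph{trivial} if $\tr(MY)=0$ for all $Y\in\g$. Given a multiplier, set
\[
\omega(Y,Y'):=\tr(M[Y,Y']),\qquad Q(\xi,\xi'):=\frac12\sum_{k,l}\sgn(l-k)\,\xi_k\xi'_l\,\omega(h_k,h_l).
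\]
The form $Q$ is symmetric, and $Q(\xi,\xi)=\tr(M\,D^2\Phi(0)(\xi,\xi))$ by \eqref{eq:Phi}. Moreover,
\begin{equation}\label{eq:sep}
Q(\xi,\xi')=\tfrac12\,\omega(H\xi,H\xi')\quad\text{if the support of $\xi$ precedes that of $\xi'$.}
\end{equation}

We denote the columns of $g_k$, the rows of $g_k^{-1}$ and the associated projectors by
\[
\phi_a(k):=g_ke_a,\qquad\psi_a(k)^\top:=e_a^\top g_k^{-1},\qquad\pi_a(k):=\phi_a(k)\psi_a(k)^\top .
\]
If $r_k=(a,b)$, then $h_k=\phi_a(k)\psi_b(k)^\top$. In passing from $k-1$ to $k$, the only column that changes is $\phi_b$, and the only row that changes is $\psi_a$. Conjugating $E_{cc}$ by $X_{r_k}(t_k)$ gives
\begin{equation}\label{eq:dpi}
\pi_c(k)-\pi_c(k-1)=s_c(k)\,t_kh_k,\qquad[\pi_c(k),h_k]=-s_c(k)\,h_k,
\end{equation}
where $s_b(k)=1$, $s_a(k)=-1$ and $s_c(k)=0$ otherwise. Since $M$ is a multiplier, $\tr(M\pi_c(k))$ does not depend on $k$, and
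\begin{equation}\label{eq:zero}
\omega(\pi_c(k),h_k)=\omega(\pi_c(k-1),h_k)=\omega(\pi_c(k),\pi_c(k-1))=0 .
\end{equation}

\begin{definition}[Uniform windows]\label{def:unif}
Let $c_0<\dots<c_p$ be integers in $[0,m]$, called cuts. The windows $J_j:=\{c_{j-1}+1,\dots,c_j\}$ are uniform if
\begin{enumerate}
\item[(a)] each window contains $n$ consecutive $G$-rounds;
\item[(b)] the span $V$ of $\{h_k:k\in J_j\}$ does not depend on $j$;
\item[(c)] any polynomial of degree at most two that vanishes at $(g_k,g_k^{-1})$ for all $k$ in one window does so in all the windows.
\end{enumerate}
\end{definition}

Any prescribed number of uniform windows exists as soon as the number of rounds exceeds a computable threshold, which depends only on that number and on $n$. Indeed, take a candidate cut after every $n$ rounds. Colour a pair $c<c'$ of candidates by two dimensions: that of the span of the $h_k$ with $c<k\le c'$, and that of the span of the vectors of monomials of degree at most two in $(g_k,g_k^{-1})$, for the same $k$. On a set of cuts of constant colour, the two spans of each window coincide with those of the union of the windows. This gives (b) and (c). Note also that discarding cuts preserves uniformity.

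The vanishing of $\omega$ on $V$ is a discrete form of Goh's condition \cite{goh}. We show that it can only hold trivially.

\begin{lemma}[The degenerate case]\label{lem:goh}
Let $J_1,\dots,J_5$ be uniform windows and let $M$ be a multiplier. If $\omega$ vanishes on $V\times V$, then $M$ is trivial.
\end{lemma}

\begin{proof}
All indices $k,l$ below lie in the five windows. By \eqref{eq:dpi}, $\pi_c(k)-\pi_c(l)\in V$. Together with \eqref{eq:zero}, this gives $\omega(\pi_c(k),h_l)=\omega(\pi_c(l),h_l)=0$. Hence $\omega(\pi_a(k),\pi_b(l))=\omega(\pi_a(k),\pi_b(k))=0$, because the last two projectors commute. Fix $a\leadsto b$ and set
\begin{align*}
F(k,l)&:=\psi_a(k)^\top\phi_b(l), & \hat F(k,l)&:=\psi_a(k)^\top M\phi_b(l),\\
B(k,l)&:=\psi_b(l)^\top\phi_a(k), & \hat B(k,l)&:=\psi_b(l)^\top M\phi_a(k).
\end{align*}
The identity $\omega(\pi_a(k),\pi_b(l))=0$ reads
\begin{equation}\label{eq:FB}
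F\hat B=B\hat F .
\end{equation}
We have $F(k,l)=(g_k^{-1}g_l)_{ab}$. By (a), this entry is positive if $k<l$ and a whole window lies between $k$ and $l$. We claim that $\hat B(l,l)=0$ for all $l\in J_1$.

Suppose first that there is no path from $b$ to $a$. Then $B(k,l)=(g_l^{-1}g_k)_{ba}$ vanishes identically. By \eqref{eq:FB}, $\hat B=0$ on $J_1\times J_3$. Applying (c) to each argument in turn gives $\hat B=0$ everywhere.

Suppose now that $b\leadsto a$. For $k-1,k\in J_3$ consider
\[
f(l):=\hat B(k-1,l)B(k,l)-\hat B(k,l)B(k-1,l).
\]
If $\phi_a(k)=\phi_a(k-1)$, then $f=0$. Otherwise $\psi_a(k)=\psi_a(k-1)$, so $F$ and $\hat F$ take the same values at $k-1$ and at $k$. Then \eqref{eq:FB} gives $F(k,l)f(l)=0$, and $f$ vanishes on $J_5$. Since $f$ is quadratic in $\psi_b(l)$, it vanishes on $J_1$ by (c). Fix $l\in J_1$. For $k\in J_3$ we have $B(k,l)>0$, and we have just shown that the ratio $\gamma:=\hat B(k,l)/B(k,l)$ does not depend on $k\in J_3$. By (c), $\hat B(k,l)=\gamma B(k,l)$ for all $k$. Taking $k=l$ proves the claim, since $B(l,l)=0$.

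We have shown that $\tr(Mg_lE_{ab}g_l^{-1})=0$ whenever $a\leadsto b$ and $l\in J_1$. It remains to treat the diagonal part of $\g$. Let $(a,b)\in G$ with $b\leadsto a$, and choose $l-1,l\in J_1$ with $r_l=(a,b)$. Then
\[
g_lE_{ba}g_l^{-1}=g_{l-1}\big(E_{ba}+t_l(E_{aa}-E_{bb})-t_l^2E_{ab}\big)g_{l-1}^{-1},
\]
so the constants $\tr(M\pi_a)$ and $\tr(M\pi_b)$ are equal. Any two mutually reachable vertices are joined by a path of such edges. Therefore $\tr(M\,\cdot)$ vanishes on $g_l\g g_l^{-1}=\g$.
\end{proof}

\subsection{The second variation along a long word}

The rank bound mentioned in the introduction comes from the following identity.

\begin{lemma}[An identity for rank one matrices]\label{lem:id}
Let $h=\tilde\phi\psi^\top$, $\pi=\phi\psi^\top$, $h'=\tilde\phi'\psi'^\top$ and $\pi'=\phi'\psi'^\top$. Then
\[
\tr(\pi\pi')[h,h']-\tr(\pi h')[h,\pi']-\tr(h\pi')[\pi,h']+\tr(hh')[\pi,\pi']=0 .
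\]
\end{lemma}

\begin{proof}
Set $\alpha=\psi^\top\phi'$, $\tilde\alpha=\psi^\top\tilde\phi'$, $\beta=\psi'^\top\phi$ and $\tilde\beta=\psi'^\top\tilde\phi$. The four traces are $\alpha\beta$, $\tilde\alpha\beta$, $\alpha\tilde\beta$ and $\tilde\alpha\tilde\beta$. The four commutators are
\[
\tilde\alpha\tilde\phi\psi'^\top-\tilde\beta\tilde\phi'\psi^\top,\quad
\alpha\tilde\phi\psi'^\top-\tilde\beta\phi'\psi^\top,\quad
\tilde\alpha\phi\psi'^\top-\beta\tilde\phi'\psi^\top,\quad
\alpha\phi\psi'^\top-\beta\phi'\psi^\top .
\]
Each outer product occurs twice in the sum, with opposite coefficients.
\end{proof}

From now on we set
\[
K:=4d(3d+2),\qquad\varepsilon:=\frac1{20K}.
\]

\begin{proposition}[A negative direction]\label{prop:neg}
There is a computable $N_1=N_1(n)$ with the following property. Let $w$ be a concatenation of $N_1$ $G$-rounds, let $t$ have positive entries and mass at most $\varepsilon$, and let $M$ be a non-trivial multiplier. Then $Q(\xi,\xi)<0$ for some $\xi\in\ker H$.
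\end{proposition}

\begin{proof}
Set $q:=nK+1$, $R:=2^{q+2}-5$ and $L:=L(d,R,\varepsilon^2)$. Choose $N_1$ so that there are $L+2$ uniform windows $J_1,\dots,J_{L+2}$. Suppose, for a contradiction, that $Q$ is positive semidefinite on $\ker H$. The quotient of $\ker H$ by the null space of this form is then a Euclidean space $\mathcal{E}$.

\emph{Step 1: A Gram representation.}
By (b), there are linear maps $\zeta,\zeta':V\to\R^m$ with $H\zeta(Y)=H\zeta'(Y)=Y$, whose values are supported in $J_{L+1}$ and $J_{L+2}$, respectively. For $k\in J_1\cup\dots\cup J_{L+1}$, let $x_k\in\mathcal{E}$ be the class of $\delta_k-\zeta'(h_k)$. By \eqref{eq:sep}, the two cross terms in $\langle x_k,x_l\rangle$ cancel, and
\begin{equation}\label{eq:gram}
\langle x_k,x_l\rangle=Q(\delta_k,\delta_l)+\Sigma(h_k,h_l),\qquad\Sigma(Y,Y'):=Q(\zeta'(Y),\zeta'(Y')).
\end{equation}
For $k\le l$ the right-hand side is $\frac12\omega(h_k,h_l)+\Sigma(h_k,h_l)$, a linear function of $h_l$. Define the linear map $v(Y):=\sum_l\zeta_l(Y)x_l$. It follows that $\langle x_j,v(h_k)\rangle=\langle x_j,x_k\rangle$ whenever $j\le k$ lie in the first $L$ windows. If $\Pi_k$ is the orthogonal projection onto the span of the vectors $x_j$ with $j\le k$, we obtain
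\begin{equation}\label{eq:mart}
x_k=\Pi_kv(h_k),\qquad k\in J_1\cup\dots\cup J_L .
\end{equation}

\emph{Step 2: Almost orthogonal vectors.}
The projections $\Pi_k$ increase with $k$, so the forms $\Gamma_{ij}(Y):=\|(\Pi_{c_j}-\Pi_{c_i})v(Y)\|^2$ are additive. Apply Lemma~\ref{lem:split} with $\eta=\varepsilon^2$. From now on, $c_0<\dots<c_R$ are the selected cuts and $J_1,\dots,J_R$ are their windows, which are still uniform. The projections $\Pi_k$ are unchanged. For $k$ in these windows, write $h_k=h_k^++h_k^-$ according to $V=V^+\oplus V^-$, and set
\begin{align*}
y_k&:=x_k-\Pi_{c_0}v(h_k^+)-\Pi_{c_R}v(h_k^-)\\
&\phantom{:}=(\Pi_k-\Pi_{c_0})v(h_k^+)-(\Pi_{c_R}-\Pi_k)v(h_k^-),
\end{align*}
where we used \eqref{eq:mart}. The last two terms are orthogonal. The vectors $y_k$ have three properties.

(i) \emph{The matrix $\big(\langle y_k,y_l\rangle-Q(\delta_k,\delta_l)\big)_{k,l}$ has rank at most $3d$.} Its entries are
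\[
\Sigma(h_k,h_l)+\langle y_k-x_k,y_l\rangle+\langle x_k,y_l-x_l\rangle .
\]
Since $y_k-x_k$ is a fixed linear function of $h_k$, each of the three terms has rank at most $d$.

(ii) \emph{If $k\in J_j$ and $l\in J_{j'}$ with $|j-j'|\ge3$, then $|\langle y_k,y_l\rangle|\le2\varepsilon\|y_k\|\|y_l\|$.} Let $y_k^\circ:=(\Pi_{c_{j+1}}-\Pi_{c_{j-2}})y_k$, with $c_{-1}:=c_0$ and $c_{R+1}:=c_R$. By \eqref{eq:split},
\[
\|y_k-y_k^\circ\|^2=\Gamma_{0,j-2}(h_k^+)+\Gamma_{j+1,R}(h_k^-)
\le\varepsilon^2\big(\Gamma_{j-2,j-1}(h_k^+)+\Gamma_{j,j+1}(h_k^-)\big)\le\varepsilon^2\|y_k\|^2 .
\]
Here the terms in $h_k^+$ are omitted if $j\le2$, and those in $h_k^-$ if $j\ge R-1$. The same estimate holds for $l$, and $y_k^\circ$ is orthogonal to $y_l^\circ$. Hence $\langle y_k,y_l\rangle=\langle y_k^\circ,y_l-y_l^\circ\rangle+\langle y_k-y_k^\circ,y_l\rangle$, which gives the bound.

(iii) \emph{The vectors $y_k$ do not all vanish on three consecutive windows.} Suppose that they vanish on $J_{j-1}\cup J_j\cup J_{j+1}$. Given $Y\in V$, choose $\xi'$ supported in $J_{j-1}$ and $\xi''$ supported in $J_{j+1}$ with $H\xi'=H\xi''=Y$. For $\xi:=\xi'-\xi''$ we have $H\xi=0$, so $\sum_k\xi_kx_k=\sum_k\xi_ky_k=0$. By \eqref{eq:gram} and \eqref{eq:sep}, $0=Q(\xi,\delta_l)=\omega(Y,h_l)$ for all $l\in J_j$. Thus $\omega$ vanishes on $V\times V$, which contradicts Lemma~\ref{lem:goh}.

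\emph{Step 3: Selection of indices.}
Start from the run of all $R$ windows. At stage $i=1,\dots,q$, let $k_i$ maximize $\|y_k\|$ over the current run. Delete the window that contains $k_i$ and all windows at distance at most two from it, and keep the longer of the two remaining runs. At stage $i$ the run has at least $2^{q+3-i}-5\ge3$ windows, so $y_{k_i}\ne0$ by (iii). The index $o:=k_q$ belongs to all $q$ runs. Therefore
\begin{equation}\label{eq:record}
\|y_l\|\le\|y_{k_i}\|\quad\text{for all $l$ between $o$ and $k_i$, endpoints included.}
\end{equation}
Since $q=nK+1$, there is a set $\mathcal K$ of $K+1$ selected indices whose letters have the same head $b$. Property (ii) applies to any two of them.

\emph{Step 4: The projectors.}
Write $\pi_k:=\pi_b(k)$. For $k\in\mathcal K$ define $\chi^k\in\R^m$ and $p_k\in\mathcal E$ by
\[
\chi^k:=\sum_{o<l\le k}s_b(l)t_l\delta_l-\sum_{k<l\le o}s_b(l)t_l\delta_l,\qquad p_k:=\sum_l\chi^k_l\,y_l .
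\]
At most one of the two sums defining $\chi^k$ is non-empty. By \eqref{eq:record} and the bound on the mass,
\begin{equation}\label{eq:p}
\|p_k\|\le\varepsilon\|y_k\| .
\end{equation}
Set $\Omega_1(k,l):=\sgn(l-k)\omega(\pi_k,h_l)$ and $\Omega_2(k,l):=\sgn(l-k)\omega(\pi_k,\pi_l)$. For all $j$,
\begin{align*}
\Omega_1(j,l)-\Omega_1(j-1,l)&=2s_b(j)t_j\,Q(\delta_j,\delta_l),\\
\Omega_2(k,j)-\Omega_2(k,j-1)&=s_b(j)t_j\,\Omega_1(k,j).
\end{align*}
When the sign factor is the same in both terms on the left, these identities are \eqref{eq:dpi}. The remaining cases are $j\in\{l,l+1\}$ in the first line and $j\in\{k,k+1\}$ in the second, and they follow from \eqref{eq:dpi} and \eqref{eq:zero}. Summing over $j$ gives
\[
2Q(\chi^k,\delta_l)=\Omega_1(k,l)-\Omega_1(o,l),\qquad
2Q(\chi^k,\chi^l)=\Omega_2(k,l)-\Omega_2(k,o)-\Omega_2(o,l).
\]
Each term containing $o$ depends on only one of $k,l$, so it defines a matrix of rank at most one. Together with (i), this shows that the four $\mathcal K\times\mathcal K$ matrices with entries
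\[
\langle y_k,y_l\rangle,\qquad\langle y_k,p_l\rangle,\qquad\langle p_k,y_l\rangle,\qquad\langle p_k,p_l\rangle
\]
differ, by matrices of rank at most $3d+2$, from those whose entries are $\frac12\sgn(l-k)$ times
\begin{equation}\label{eq:four}
\omega(h_k,h_l),\qquad\omega(h_k,\pi_l),\qquad\omega(\pi_k,h_l),\qquad\omega(\pi_k,\pi_l),
\end{equation}
respectively.

\emph{Step 5: The contradiction.}
For $k,l\in\mathcal K$ define
\[
W_{kl}:=\tr(\pi_k\pi_l)\langle y_k,y_l\rangle-\tr(\pi_kh_l)\langle y_k,p_l\rangle-\tr(h_k\pi_l)\langle p_k,y_l\rangle+\tr(h_kh_l)\langle p_k,p_l\rangle .
\]
Since $r_k$ has head $b$, the matrices $h_k$ and $\pi_k$ have the same right factor $\psi_b(k)^\top$. By Lemma~\ref{lem:id}, the contributions of \eqref{eq:four} to $W_{kl}$ cancel. Each of the four matrices of traces has rank at most $d$, and the rank of an entrywise product is at most the product of the ranks. Hence
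\[
\operatorname{rank}W\le4d(3d+2)=K .
\]

On the other hand, $\tr\pi_k^2=1$ and $\tr(\pi_kh_k)=\tr h_k^2=0$, so $W_{kk}=\|y_k\|^2$. Each trace in $W_{kl}$ is the product of an entry of $g_k^{-1}g_l$ and an entry of $g_l^{-1}g_k$. Its modulus is therefore at most $e^{2\varepsilon}\le2$. For $k\ne l$, (ii) and \eqref{eq:p} yield
\[
|W_{kl}|\le2(2\varepsilon+\varepsilon+\varepsilon+\varepsilon^2)\|y_k\|\|y_l\|\le\frac{\|y_k\|\|y_l\|}{2K}.
\]
The matrix with entries $W_{kl}/(\|y_k\|\|y_l\|)$ has size $K+1$ and is strictly diagonally dominant. Thus $W$ has rank $K+1$, a contradiction.
\end{proof}

\begin{corollary}[Long words have open endpoint maps]\label{cor:open}
Let $w$ be a concatenation of $N_2:=dN_1$ $G$-rounds, and let $t$ have positive entries and mass at most $\varepsilon$. Then the map $\Phi$ in \eqref{eq:Phi}, with values in $\g$, is open at $0$.
\end{corollary}

\begin{proof}
A non-zero functional on $\g$ that vanishes on the image of $H$ has the form $\tr(M\,\cdot)$ for a non-trivial multiplier $M$. Cut $w$ into $d$ segments of $N_1$ rounds. If a segment starts after index $k$, then $g_k^{-1}Mg_k$ is a non-trivial multiplier for that segment. Proposition~\ref{prop:neg} thus gives, in each segment, a vector of $\ker H$ on which $Q$ is negative. These $d$ vectors are $Q$-orthogonal by \eqref{eq:sep}. Since $\dim\g\le d$, Lemma~\ref{lem:open} applies.
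\end{proof}

\subsection{Deleting factors}

We say that a word $w$ \emph{realizes} a matrix $g$ if $g=X_w(t)$ for some $t\ge0$.

\begin{proposition}[Small mass]\label{prop:small}
If $t\ge0$ has mass at most $\varepsilon/2$, then $g=X_w(t)$ is realized by a subword of $w$ with fewer than $N_3:=(N_2+1)^d$ letters.
\end{proposition}

\begin{proof}
Let $\mu(g)$ be the sum of the entries of $g-I$. Expanding the product shows that any non-negative factorization of $g$ satisfies
\begin{equation}\label{eq:mass}
\sum_kt_k\le\mu(g)\le\prod_k(1+t_k)-1 .
\end{equation}
In particular $\mu(g)\le e^{\varepsilon/2}-1\le\varepsilon$. Take a shortest subword that realizes $g$, and suppose that it has at least $N_3$ letters.

A word of length $(N_2+1)^p$ with at most $p$ distinct letters has a segment made of $N_2+1$ $G$-rounds, for some $G$. To see this, cut the word into $N_2+1$ equal pieces. Either each piece contains all the letters of the word, or one can apply induction on $p$ to a piece that misses a letter. Let $w'$ be such a segment of our shortest subword, and let $g'$ be the product of its factors. All factors dominate $I$ entrywise, so $\mu(g')\le\mu(g)\le\varepsilon$.

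By \eqref{eq:mass}, the set $\mathcal F:=\{t'\ge0:X_{w'}(t')=g'\}$ is compact and its points have mass at most $\varepsilon$. By minimality of the subword, they have positive entries. Write $w'=(r,w'')$ and choose $(t_1,t'')\in\mathcal F$ with $t_1$ minimal. Joining the rest of the first round to the second shows that $w''$ is a concatenation of $N_2$ $G$-rounds. Since $E_r\in\g$, Corollary~\ref{cor:open} gives, for small $\tau\in(0,t_1)$, a vector $\xi$ with $t''+\xi\ge0$ and
\[
X_{w''}(t''+\xi)=X_r(\tau)X_{w''}(t'').
\]
Then $(t_1-\tau,t''+\xi)\in\mathcal F$, which contradicts the choice of $t_1$.
\end{proof}

We now remove the restriction on the mass. Only the mass carried around directed cycles turns out to matter.

\begin{theorem}[Products of elementary matrices]\label{thm:words}
There is a computable integer $C_n$ such that, for every word $w$ and every $t\ge0$, the matrix $g=X_w(t)$ is realized by a subword of $w$ with at most $C_n(1+\log\rho(g))$ letters.
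\end{theorem}

\begin{proof}
Set $\alpha:=\varepsilon/(2d)$. For a segment, let $m_r$ be the total mass of the letter $r$ in it. Call the segment \emph{heavy} if $\prod_{r\in\gamma}(m_r/\alpha)>1$ for some simple directed cycle $\gamma$, and \emph{light} otherwise.

For a light segment, let $D_b\ge1$ be the maximum of $\prod(m_r/\alpha)$ over all directed walks that end at $b$, including the empty one. The maximum exists because removing a cycle does not decrease the product. Then $m_{ab}D_a/D_b\le\alpha$ for every edge. Conjugation by $\operatorname{diag}(D_a)$ maps $X_{ab}(t)$ to $X_{ab}(tD_a/D_b)$, so it reduces the mass of the segment to at most $d\alpha=\varepsilon/2$. By Proposition~\ref{prop:small}, a light segment can be replaced by a subword with fewer than $N_3$ letters.

Read $w$ from the left and repeatedly cut off the shortest heavy prefix. This produces $p$ heavy segments and a light remainder. Each heavy segment becomes light when its last letter is removed. Hence $g$ is realized by a subword with at most $(p+1)N_3$ letters.

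It remains to bound $p$. There are at most $n^n$ simple cycles. In any group of $n^{n+1}$ consecutive heavy segments, at least $n$ are therefore heavy for the same cycle $(\gamma_0,\dots,\gamma_{\ell-1})$, where $\ell\le n$. Take $\ell$ of them, in order, with masses $m^{(0)},\dots,m^{(\ell-1)}$. Reading the indices of $\gamma$ modulo $\ell$, we have
\[
\prod_{i=0}^{\ell-1}\ \prod_{j=0}^{\ell-1}m^{(j)}_{\gamma_{i+j}}=\prod_{j=0}^{\ell-1}\ \prod_{i=0}^{\ell-1}m^{(j)}_{\gamma_i}>\alpha^{\ell^2}.
\]
Thus $\prod_jm^{(j)}_{\gamma_{i+j}}>\alpha^\ell\ge\alpha^n$ for some $i$. The edges in this product form a closed walk and occur in the correct order. Consequently, the matrix product of the group has a diagonal entry of at least $1+\alpha^n$, and its other diagonal entries are at least one. Diagonal entries of non-negative matrices are supermultiplicative and $\det g=1$, so
\[
\rho(g)\ge(1+\alpha^n)^{\lfloor p/n^{n+1}\rfloor}.
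\]
It follows that $p+1\le n^{n+1}(1+2\alpha^{-n}\log\rho(g))$, and we can take $C_n:=2n^{n+1}\alpha^{-n}N_3$.
\end{proof}

\section{Controlled monomolecular reaction networks}\label{sec:networks}

Consider species $Z_1,\dots,Z_S$. We add a source vertex $0$ and a sink vertex $S+1$, and index matrices by these $n:=S+2$ vertices. A monomolecular network is a set $G$ of edges of three kinds:
\[
(0,b):\ \emptyset\to Z_b,\qquad(a,b):\ Z_a\to Z_b,\qquad(a,S+1):\ Z_a\to\emptyset .
\]
Reaction $r=(a,b)$ has a rate parameter $\theta_r>0$. Its propensity in state $z$ is $\theta_ru_r(t)z_a$, with the convention $z_0:=1$.

\begin{assumption}[Full actuation]\label{ass:full}
The signals $u_r$, $r\in G$, can be chosen independently among the non-negative integrable functions on $[0,T]$, where $T>0$.
\end{assumption}

For $r=(a,b)$, set $A_r:=E_{ab}-E_{aa}$ if $a\ne0$, and $A_r:=E_{0b}$ if $a=0$. The transition matrix solves
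\begin{equation}\label{eq:P}
\dot P(t)=P(t)\sum_{r\in G}\theta_ru_r(t)A_r,\qquad P(0)=I .
\end{equation}
We denote by $\mathcal R$ the set of all final values $P=P(T)$.

Molecules evolve independently, so $P$ determines the solution of the chemical master equation \cite{jh}. Given $Z(0)=z$, each initial molecule of species $a$ ends at vertex $b$ with probability $P_{ab}$. In addition, species $b$ receives an independent Poisson number of new molecules, with mean $P_{0b}$. All moments of $Z(T)$ are thus polynomials in $P$. For instance,
\begin{equation}\label{eq:moments}
\mathbb E[Z_s(T)]=P_{0s}+\sum_{a=1}^Sz_aP_{as},\qquad
\mathbb V[Z_s(T)]=P_{0s}+\sum_{a=1}^Sz_aP_{as}(1-P_{as}).
\end{equation}
The reachable set of these moments need not be convex. For the single reaction $Z_1\to\emptyset$ with $z_1>0$ it is an arc of a parabola.

Every $P\in\mathcal R$ is non-negative and \emph{normalized}, by which we mean that $P_{00}=1$ and that every other row sums to one. Applying Liouville's formula to \eqref{eq:P} and summing the entries of row $0$, we get
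\begin{equation}\label{eq:effort}
\int_0^T\sum_r\theta_ru_r(t)\,dt=-\log\det P+\sum_{b\ne0}P_{0b}.
\end{equation}
We call this quantity the \emph{effort}. It depends on the signal only through $P$, and it is at least $\log\rho(P)$.

A \emph{pulse} is a matrix $\exp(\tau A_r)$ with $r\in G$ and $\tau\ge0$. We call $\tau$ its duration. Every finite product of pulses belongs to $\mathcal R$, and its effort is the sum of the durations.

\begin{theorem}[Bound on the number of pulses]\label{thm:main}
Consider a monomolecular network that satisfies Assumption~\ref{ass:full}. Every $P\in\mathcal R$ is a product of at most
\[
C_n\big(1+\log\rho(P)\big)\le C_n\big(1+\log(1/\det P)\big)
\]
pulses. If $P$ is given as a finite product of pulses, such a representation can be obtained by deleting some of them and changing the durations of the others.
\end{theorem}

\begin{proof}
Let $\mathcal D$ be the group of positive diagonal matrices. For $a\ne0$ we have $\exp(\tau A_{ab})=\exp(-\tau E_{aa})X_{ab}(e^\tau-1)$, while $\exp(\tau A_{0b})=X_{0b}(\tau)$. Moreover, $X_{ab}(t)D=DX_{ab}(tD_{bb}/D_{aa})$ for $D\in\mathcal D$. Moving diagonal factors to the left, we find for every word $w=(r_1,\dots,r_m)$ in $G$ that
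\begin{equation}\label{eq:gauge}
\mathcal D\cdot\{e^{\tau_1A_{r_1}}\cdots e^{\tau_mA_{r_m}}:\tau\ge0\}=\mathcal D\cdot\{X_w(t):t\ge0\}.
\end{equation}
Two normalized matrices that differ by a left factor in $\mathcal D$ are equal. The products of pulses along $w$ are therefore exactly the normalized matrices in \eqref{eq:gauge}. Since $\rho(Dg)=\rho(g)$, Theorem~\ref{thm:words} proves both statements for finite products of pulses.

Now let $P\in\mathcal R$ be arbitrary. Approximate its signal in $L^1$ by step functions and apply the Lie product formula on each step. This gives finite products of pulses $P^j\to P$. Since $\det P>0$, we have $\rho(P^j)\to\rho(P)$. For large $j$, the matrix $P^j$ is thus a product of at most $\lfloor C_n(1+\log\rho(P))\rfloor$ pulses. Along a subsequence these products have the same word. Their durations are bounded by \eqref{eq:effort}, so they converge along a further subsequence. The limit represents $P$.
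\end{proof}

\section{Analysis of the reachable set}\label{sec:reach}

\subsection{Signals with bounded total rate}

Assumption~\ref{ass:full} does not limit the amplitude of the signals. A limit on the total rate can be included because the effort is determined by $P$.

\begin{corollary}[Bang-bang signals on a fixed horizon]\label{cor:bb}
Under Assumption~\ref{ass:full}, suppose that $P$ is reached at time $T$ by a signal with $\sum_r\theta_ru_r(t)\le\Lambda$ for all $t$, where $\Lambda>0$. Then $P$ is also reached at time $T$ by the switched system with modes $0$ and $\Lambda A_r$, $r\in G$, using at most $C_n(1+\Lambda T)$ switchings at suitably chosen instants.
\end{corollary}

\begin{proof}
By \eqref{eq:effort}, $\log\rho(P)\le\Lambda T$, and the durations $\tau_k$ in Theorem~\ref{thm:main} add up to at most $\Lambda T$. Apply the $k$th pulse for a time $\tau_k/\Lambda$, and use the mode $0$ for the remaining time.
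\end{proof}

\subsection{Exact computation}

\begin{corollary}[Polynomial description]\label{cor:exact}
Consider a monomolecular network that satisfies Assumption~\ref{ass:full}.
\begin{enumerate}
\item For every rational $\kappa\ge1$, the sets $\{P\in\mathcal R:\rho(P)\le\kappa\}$ and $\{P\in\mathcal R:\det P\ge1/\kappa\}$ are semialgebraic, and defining inequalities can be computed. The same holds for their images under any finite list of moments, for a given deterministic initial state. If $G$ has no directed cycle, this applies to the whole of $\mathcal R$.
\item Whether a given rational matrix belongs to $\mathcal R$ is decidable. For fixed $S$, this problem is in PSPACE.
\end{enumerate}
\end{corollary}

\begin{proof}
Take an integer $N\ge C_n(1+\log\kappa)$, and let $w$ consist of $N$ copies of a list of the edges of $G$. Every word in $G$ with at most $N$ letters is a subword of $w$. By Theorem~\ref{thm:main} and \eqref{eq:gauge}, a matrix $P$ belongs to the first set if and only if it is normalized, $\prod_aP_{aa}\le\kappa\det P$, and
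\begin{equation}\label{eq:formula}
\exists\,D\in\mathcal D\ \ \exists\,t\ge0:\quad P=DX_w(t).
\end{equation}
By the Tarski--Seidenberg theorem, quantifiers over real variables can be eliminated effectively from polynomial formulas \cite{bpr}. The second set is cut out of the first by the inequality $\det P\ge1/\kappa$, and moments are polynomials in $P$. If $G$ is acyclic, then $P$ is triangular after reordering the vertices, and $\rho(P)=1$.

For the second statement, reject $P$ unless it is non-negative and normalized with $0<\det P\le1$. Otherwise take $\kappa=1/\det P$. For fixed $S$, the number $N$ can be chosen linear in the bit length of $P$. With the partial products as additional variables, \eqref{eq:formula} becomes an existential sentence of polynomial size. Such sentences can be decided in polynomial space \cite{canny}.
\end{proof}

If the network has no reaction $\emptyset\to Z_b$, the set reached in Corollary~\ref{cor:bb} is $\{P\in\mathcal R:\det P\ge e^{-\Lambda T}\}$. It is therefore semialgebraic too.

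\subsection{Time-inhomogeneous Markov chains}

An $S\times S$ stochastic matrix is \emph{embeddable} if it is the transition matrix of a Markov chain with integrable, time-dependent intensities. By a change of time scale, this includes all continuous transition families \cite{goodman}. A \emph{Poisson matrix} has the form $I+p(E_{ab}-E_{aa})$ with $a\ne b$ and $0\le p<1$. Taking for $G$ the set of all conversions, and discarding the isolated vertices $0$ and $S+1$, we obtain the following.

\begin{corollary}[The embedding problem]\label{cor:embed}
An $S\times S$ stochastic matrix $P$ with $\det P>0$ is embeddable if and only if $\rho(P)\ge1$ and $P$ is a product of at most $C_{S+2}(1+\log\rho(P))$ Poisson matrices. For every $c>0$, the embeddable matrices with $\det P\ge c$ form a semialgebraic set. For fixed $S$, embeddability of a rational matrix can be decided in polynomial space.
\end{corollary}

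The same statements hold for chains restricted to any prescribed graph of transitions, with Poisson matrices supported on that graph.

\subsection{The mean and variance of one species}

Given the initial state, the distribution of $Z_s(T)$ depends only on the column $Pe_s$. For this projection the dependence on $\rho$ disappears. The argument uses a finite abstraction by order types, similar to the region construction for timed automata \cite{ad}. The \emph{order type} of a list of real numbers records, for each pair of entries, which is larger or whether they are equal.

\begin{theorem}[The projected reachable set]\label{thm:single}
Consider a monomolecular network that satisfies Assumption~\ref{ass:full}, and fix a species $s$. Every column $Pe_s$ with $P\in\mathcal R$ is attained by at most $(2n)^{2n}+1$ pulses. For every deterministic initial state, the set of all reachable pairs $(\mathbb E[Z_s(T)],\mathbb V[Z_s(T)])$ is semialgebraic, and defining inequalities can be computed.
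\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $Pe_s$ is obtained from $x=e_s$ by multiplying on the left by finitely many pulses. A pulse on $(a,b)$ with $a\ne0$ either leaves $x_a$ unchanged or moves it to an arbitrary point strictly between $x_a$ and $x_b$. A pulse on $(0,b)$ adds a non-negative multiple of $x_b$ to $x_0$, and $x_0$ has no effect on the other entries.

Ignore the entry $x_0$ for the moment. Let $\mathcal A_k\subset\R^{S+1}\times\R^{S+1}$ be the set of pairs of vectors joined by at most $k$ pulses. This set is preserved when one increasing bijection of $\R$ is applied to all the coordinates. It is thus a union of order types, of which there are at most $(2n)^{2n}$. The sets $\mathcal A_k$ increase with $k$, and $\mathcal A_{k+1}$ is the composition of the relations $\mathcal A_k$ and $\mathcal A_1$. Once two consecutive sets agree, all later ones agree. Hence the sequence is constant for $k\ge(2n)^{2n}$.

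If $P_{0s}>0$, then $x_b>0$ at some stage for some $(0,b)\in G$. Positive entries remain positive, so $P_{bs}>0$. A single pulse on $(0,b)$, placed at the left end of the product, then produces the required value of $P_{0s}$. This proves the bound. The last statement follows from \eqref{eq:moments} and \eqref{eq:formula}, with $N=(2n)^{2n}+1$, by quantifier elimination.
\end{proof}

\section{A case study with shared signals}\label{sec:shared}

We finally show that the independence of the signals in Assumption~\ref{ass:full} cannot be dropped, even for acyclic networks. For each of the six pairs of integers $i,j\ge1$ with $i+j\le4$, take three species and two reactions
\[
Z_{ij}\xrightarrow{\ i\,u_1(t)\ }Z'_{ij},\qquad Z_{ij}\xrightarrow{\ j\,u_2(t)\ }Z''_{ij}.
\]
The twelve reactions share two signals. Set $f_k(t):=\exp(-\int_0^tu_k)$ for $k=1,2$. A molecule of $Z_{ij}$ ends as $Z''_{ij}$ with probability $j\int_0^Tf_1^if_2^ju_2\,dt$. Expanding the square shows that
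\[
\mathcal J:=\int_0^Tf_1f_2\,(2f_1-1-f_2)^2\,u_2\,dt
\]
is a fixed linear combination of these six probabilities. Thus $\mathcal J$ is determined by the transition matrix.

The signal $u_1(t)=1/(1+e^t)$, $u_2(t)=1$ gives $2f_1=1+f_2$, and hence $\mathcal J=0$. Suppose that a piecewise constant signal with finitely many switchings had the same transition matrix. It would have $u_2>0$ on some interval where both components are constant, and $2f_1=1+f_2$ would hold on that interval. There $2f_1$ is a single exponential, while $1+f_2$ is a sum of two exponentials with distinct rates. This is impossible, so no finite number of switchings suffices, whatever amplitudes are allowed.

\section{Conclusion}

For fully actuated monomolecular networks, we have bounded the number of pulses needed to reach a transition matrix $P$ by a constant times $1+\log\rho(P)$. The bound yields exact polynomial descriptions of the reachable distributions and moments when $\det P$ is bounded from below. For the mean and variance of one species, such a description holds without this restriction. The bound applies in particular to time-inhomogeneous Markov chains on any finite graph. Two questions remain open here. The first is the true growth of $C_n$. The second is whether the number of pulses can be bounded in terms of $n$ alone, as it can for embeddable matrices with three states \cite{robert} and, by Theorem~\ref{thm:main}, for acyclic networks.

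\end{document}
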